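# Optimal Subproblem Tolerance for Stochastic Convex Optimization with Inexact Minibatch-Prox

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately the subproblems of minibatch-prox must be solved to retain the optimal rate $\varepsilon=1/\sqrt n$ from $n$ samples of a convex Lipschitz loss. The existing analysis requires a tolerance of order $\varepsilon^2$ or smaller. For the original algorithm with its best minibatch size, we show that the true threshold is $\varepsilon^{5/3}$. Over all ways of choosing and combining the subproblems, it is $\varepsilon/\log\log n$. Solving them to statistical accuracy is therefore insufficient for every method. More generally, we find the minimax risk up to universal constants as a function of the sample size, the tolerance and the number of subproblems, whenever that number is at least logarithmic.

## 1 Introduction

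We study the problem

$$\min_{w\in\Omega}\ \phi(w):=\mathbb E_{\xi\sim\mathcal D}[\ell(w,\xi)],\tag{1}$$

where $\Omega\ni0$ is a closed convex subset of a Euclidean space, each $\ell(\cdot,\xi)$ is convex and $L$-Lipschitz, and $\phi$ has a minimizer $w_*$ of norm at most $B$. We measure function values in units of $LB$, and so take $L=B=1$. The best excess risk attainable from $n$ samples has order $\varepsilon:=1/\sqrt n$ (Nemirovski and Yudin, 1983).

The minibatch-prox algorithm analyzed by Wang, Wang and Srebro (2017) accesses the data through subproblems

$$f(w):=\phi_I(w)+\frac\gamma2\|w-c\|^2,\qquad \phi_I(w):=\frac1b\sum_{\xi\in I}\ell(w,\xi),\tag{2}$$

where $I$ is a fresh minibatch of size $b$. We refer to $(c,\gamma,b)$ as a *call*. The solver is a black box, which is what allows a distributed optimizer to be plugged in. All that is known of its *reply* $\tilde w\in\Omega$ is

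$$\mathbb E\big[f(\tilde w)-\min_\Omega f\ \big|\ I,\text{ the past}\big]\le\eta.\tag{3}$$

How large can the tolerance $\eta$ be? A common rule is to optimize only to statistical accuracy, $\eta\asymp\varepsilon$ (Bottou and Bousquet, 2008). That rule rests on uniform convergence, which fails for (1) in high dimension (Shalev-Shwartz et al., 2009; Feldman, 2016; Burla and Livni, 2026).

The usual substitute is stability. The exact minimizer of (2) generalizes, and the reply is charged for its distance $\sqrt{2\eta/\gamma}$ from that minimizer. With one call this requires $\eta\lesssim\varepsilon^3$, and Shalev-Shwartz et al. observed that the square root is unavoidable there. Wang et al. (2017, Theorem 7) combine stability with a recursion of Schmidt et al. (2011). In the last of $T$ iterations they need $\eta\lesssim\min\{\varepsilon^3T,\varepsilon/T\}\le\varepsilon^2$. Yuan and Li (2023) sharpen the analysis of minibatch-prox for smooth losses with quadratic growth.

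Another approach is to increase $\gamma$ geometrically, as in the iterative localization of Feldman, Koren and Talwar (2020). Their argument adapts directly to the tolerance $\varepsilon/\log n$ (Section 2). We know of no better guarantee for this model, and of no lower bound for general methods in it.

| Method | Calls | Tolerance | Status |
|---|---|---|---|
| Regularized ERM | $1$ | $\varepsilon^3$ | known |
| Minibatch-prox, earlier analysis | $T$ | at most $\min\{\varepsilon^3T,\ \varepsilon/T\}$ | known, sufficient |
| Minibatch-prox | $T$ | $\min\{\varepsilon^3T^2,\ \varepsilon/T\}$ | sharp (Section 3) |
| Best method | $\Theta(\log n)$ | $\varepsilon/\log n$ | sharp (Sections 2, 5) |
| Best method | unlimited | $\varepsilon/\log\log n$ | sharp (Sections 4, 5) |

*Table 1: Tolerances that give excess risk $O(\varepsilon)$ from $n=1/\varepsilon^2$ samples, up to constants.*

### Our contributions

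- We show that the *mean* of a reply generalizes, even if the solver is unstable. This gives the sharp tolerance of the original algorithm for every minibatch size.
- We give a stagewise averaging method that attains the optimal rate at tolerance $\varepsilon/\log\log n$.
- We prove matching lower bounds for all adaptive randomized methods, with arbitrary centers, stepsizes, minibatch sizes and outputs. The hard problems have polynomial dimension.

**Notations.** Logarithms are in base 2 unless stated otherwise. We assume $0<\eta\le1/2$ and write $H=\log(1/\eta)$ and $\phi_*=\phi(w_*)$. The exact minimizer of (2) over $\Omega$ is $\bar w$.

A *method* knows $\Omega,n,T,\eta$ and sees only the replies. It makes at most $T$ calls, of total minibatch size at most $n$, and outputs $\hat w\in\Omega$. A *solver* satisfies (3) and may depend on the problem, the past and the current minibatch, but not on later minibatches. The minimax risk is

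$$\mathcal R(n,T,\eta):=\inf_{\text{method}}\ \sup_{\text{problem, solver}}\ \mathbb E[\phi(\hat w)-\phi_*].$$

It is governed by two quantities, the first defined for $T\ge H$:

$$\Lambda_{\rm calls}:=\frac{H}{\log(2T/H)},\qquad \Lambda_{\rm samples}:=\log\Big(2+\frac{H}{\log(2+n\eta^2)}\Big).$$

## 2 Iterative localization with a fixed tolerance

We use two published facts (Shalev-Shwartz et al., 2009; Wang et al., 2017, Lemma 2 and its proof). Replacing one sample of $I$ moves $\bar w$ by at most $4/(\gamma b)$, and

$$\mathbb E[\phi(\bar w)-\phi_I(\bar w)]\le\frac4{\gamma b}.\tag{4}$$

Strong convexity and (3) also give $\mathbb E\|\tilde w-\bar w\|^2\le2\eta/\gamma$.

We measure progress by the Moreau envelope $M_\gamma(c):=\min_{w\in\Omega}\{\phi(w)+\frac\gamma2\|w-c\|^2\}$. It satisfies

$$M_\gamma(0)\le\phi_*+\frac\gamma2,\qquad \phi(w)\le M_\gamma(w)+\frac1{2\gamma}\quad(w\in\Omega).\tag{5}$$

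A method therefore succeeds if it can raise $\gamma$ from about $\varepsilon$ to about $1/\varepsilon$ while keeping the envelope small.

Since $\mathbb E\phi_I(\bar w)\le\mathbb E\min f\le M_\gamma(c)$, testing the next envelope at $\bar w$ gives, for any $\gamma'>0$,

$$\mathbb E M_{\gamma'}(\tilde w)\le M_\gamma(c)+\frac4{\gamma b}+\frac{\gamma'}\gamma\,\eta.\tag{6}$$

Chaining (6) is the localization argument of Feldman et al. (2020), with the tolerance held fixed.

**Proposition 1 (Localization).** For all $n,T\ge1$,
$$\mathcal R(n,T,\eta)\le \frac{768}{\sqrt n}+5T\eta^{T/(T+2)}.$$

With $T=\lceil H\rceil$ the second term is $O(\eta H)$. Inequality (6) cannot give less, because it charges a multiple of $\eta$ for every doubling of $\gamma$. To improve on it, we need to understand which part of a solver's error is harmful.

## 3 The minibatch-prox algorithm with inexact replies

### 3.1 The mean of a reply

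A solver can overfit by moving in a direction that its minibatch does not penalize. Such directions depend on the minibatch, and the next lemma shows that they largely cancel in expectation. Its proof uses the projection of Hájek (1968).

**Lemma 2.** Let $\xi_1,\dots,\xi_k$ be independent draws from $\mathcal D$. Let $w\in\Omega$ be any random vector, possibly dependent on them, with mean $m$ and $\mathbb E\|w-m\|^2=\sigma^2<\infty$. Then

$$\phi(m)\le\mathbb E\Big[\frac1k\sum_{i=1}^k\ell(w,\xi_i)\Big]+\frac\sigma{\sqrt k}.$$

### 3.2 Constant stepsize

The original algorithm starts at $\tilde w_0=0$, obtains $\tilde w_t$ from the call $(\tilde w_{t-1},\gamma,b)$, and returns $\hat w=\frac1T\sum_{t=1}^T\tilde w_t$.

**Theorem 3 (Convergence of inexact minibatch-prox).** For all $\gamma,b,T$ and every problem and solver,

$$\mathbb E[\phi(\hat w)-\phi_*]=O\Big(\frac\gamma T+\frac1{\gamma b}+T\eta+\sqrt{\frac\eta{\gamma T}}\Big).$$

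**Theorem 4 (Sharpness).** For all $\gamma,b,T$, there are a problem and a solver for which

$$\mathbb E[\phi(\hat w)-\phi_*]\ge\max\Big\{\min\{1,\sqrt{2\gamma\eta}\},\ \sqrt{\frac\eta{8\gamma T}}\Big\}.$$

Take $n=bT$ and the stepsize of Wang et al., $\gamma=\sqrt{8T/b}=\sqrt8\,T\varepsilon$. The two theorems show that the optimal rate is retained if and only if

$$\eta=O\big(\min\{\varepsilon^3T^2,\ \varepsilon/T\}\big).$$

The threshold is largest at $b\asymp n^{2/3}$, where it has order $\varepsilon^{5/3}$.

## 4 Minibatch-prox with stagewise averaging

Lemma 2 suggests repeating a call and averaging the replies. Averaging $K$ replies lets us multiply $\gamma$ by $K$, at a cost that does not depend on $K$.

**Lemma 5.** Let $c^+$ be the average of the replies to $K$ successive calls with the same $(c,\gamma,b)$. Then

$$\mathbb E M_{K\gamma}(c^+)\le M_\gamma(c)+2\eta+\frac2{\gamma b}.$$

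Averaging solutions from separate batches is familiar from distributed estimation (Zhang et al., 2013). Bassily et al. (2023) track the means of iterates under increasing regularization, for stable algorithms in saddle-point problems. Here the average removes the overfitting of an arbitrary solver.

**Algorithm 1** (Stagewise averaged minibatch-prox). Input: $n$, $\eta$ and $T\ge6H$.

1. Set $\nu=\eta+256/\sqrt n$, $K=\lfloor T/(3H)\rfloor$, $S_1=n\nu^2$ and $c_1=0$.
2. For $j=1,2,\dots$, while $S_j<n$:
   - Set $\gamma_j=S_j/(n\nu)$, $b_j=\lceil nS_j^{-3/4}\rceil$ and $K_j=\min\{K,\lfloor\sqrt{S_j}\rfloor\}$.
   - Make the call $(c_j,\gamma_j,b_j)$ a total of $K_j$ times.
   - Let $c_{j+1}$ be the average reply, and set $S_{j+1}=K_jS_j$.
3. Output the last center.

### 4.1 Efficiency of stagewise averaging

**Theorem 6 (Efficiency of Algorithm 1).** Algorithm 1 uses at most $T$ calls and $n$ samples. For every problem and solver,

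$$\mathbb E[\phi(\hat w)-\phi_*]\le\frac{512}{\sqrt n}+\eta\,(20\Lambda_{\rm calls}+14\Lambda_{\rm samples}).$$

The parameters reflect two limits on $K_j$. Each stage costs $2\eta$, so we want few stages and many repetitions. The call budget caps $K_j$ at $K$, which produces $\Lambda_{\rm calls}$. The sample budget also caps it, because a small $\gamma_j$ needs large minibatches. Under this second cap $S_j$ grows doubly exponentially, which produces $\Lambda_{\rm samples}$.

## 5 Lower bounds for arbitrary methods

Both terms are unavoidable.

**Theorem 7 (Lower bounds).** There is a universal $c_0>0$ such that:

- (a) for all $n,T$, $\ \mathcal R(n,T,\eta)\ge c_0\,\eta\,\Lambda_{\rm samples}$;
- (b) if $T\ge H$, then $\mathcal R(n,T,\eta)\ge c_0\,\eta\,\Lambda_{\rm calls}$ for all $n$;
- (c) if $T\le H$, then $\mathcal R(n,T,\eta)\ge c_0\,T\eta^{2T/(2T+1)}$ for all $n$.

These bounds hold with deterministic solvers, in dimension polynomial in $n/\eta$.

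The problems in (a) and (b) are sums of blocks at different length scales. Each block hides a target whose discovery is worth about $\eta$. A call has the natural scale $\sqrt{\eta/\gamma}$, and the solver can afford to ignore the targets at that scale and at all coarser ones. It must optimize the finer blocks, but it can conceal their targets by adding noise in a direction that the minibatch does not penalize.

For (a), we must also stop the method from averaging out this noise with many tiny minibatches. An auxiliary variable makes such calls almost uninformative.

Combining Theorem 7 with Theorem 6, Proposition 1 (for $H\le T<6H$) and the statistical lower bound gives the main result.

**Corollary 8 (Minimax risk).** For all $n\ge1$, $0<\eta\le1/2$ and $T\ge H$, up to universal constants,

$$\boxed{\ \mathcal R(n,T,\eta)\asymp\frac1{\sqrt n}+\eta\left[\frac{H}{\log(2T/H)}+\log\Big(2+\frac H{\log(2+n\eta^2)}\Big)\right].\ }$$

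## 6 Discussion and conclusion

Corollary 8 describes a tradeoff between tolerance, calls and samples.

- The largest tolerance compatible with the optimal rate is $\Theta(\varepsilon/\log\log n)$. At that tolerance, $n^{\Theta(1/\log\log n)}$ calls are necessary and sufficient.
- With $\Theta(\log n)$ calls the threshold is $\Theta(\varepsilon/\log n)$, so localization is optimal for its number of calls.
- Excess risk within a constant factor of the tolerance requires $\eta^{-\Omega(1)}$ calls and $\eta^{-2-\Omega(1)}$ samples. Any fixed positive powers suffice.

A solver whose tolerance is $\min_t\eta_t$ meets any schedule $(\eta_t)$. The lower bounds therefore also constrain the smallest tolerance in a varying schedule.

The lower bounds concern black-box solvers on fresh minibatches, and the multiscale constructions use nonsmooth losses on an unconstrained domain. They do not cover methods that reuse samples or inspect them directly. For $T\ll H$, Proposition 1 and Theorem 7(c) show that the cost of inexactness is $T\eta^{1-\Theta(1/T)}$, but the constant in this exponent remains open.

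## References

- R. Bassily, C. Guzmán and M. Menart. Differentially private algorithms for the stochastic saddle point problem with optimal rates for the strong gap. *COLT*, 2023.
- L. Bottou and O. Bousquet. The tradeoffs of large scale learning. *NIPS 20*, 2008.
- T. Burla and R. Livni. All ERMs can fail in stochastic convex optimization: lower bounds in linear dimension. arXiv:2602.08350, 2026.
- V. Feldman. Generalization of ERM in stochastic convex optimization: the dimension strikes back. *NIPS*, 2016.
- V. Feldman, T. Koren and K. Talwar. Private stochastic convex optimization: optimal rates in linear time. *STOC*, 2020.
- J. Hájek. Asymptotic normality of simple linear rank statistics under alternatives. *Annals of Mathematical Statistics*, 1968.
- A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- M. Schmidt, N. Le Roux and F. Bach. Convergence rates of inexact proximal-gradient methods for convex optimization. *NIPS*, 2011.
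- S. Shalev-Shwartz, O. Shamir, N. Srebro and K. Sridharan. Stochastic convex optimization. *COLT*, 2009.
- J. Wang, W. Wang and N. Srebro. Memory and communication efficient distributed stochastic optimization with minibatch-prox. *COLT*, 2017.
- X.-T. Yuan and P. Li. Sharper analysis for minibatch stochastic proximal point methods: stability, smoothness, and deviation. arXiv:2301.03125, 2023.
- Y. Zhang, J. Duchi and M. Wainwright. Communication-efficient algorithms for statistical optimization. *JMLR*, 2013.

## Appendix A: Analysis of inexact minibatch-prox

### A.1 Proof of Lemma 2

Let $m_i=\mathbb E[w\mid\xi_i]\in\Omega$. Conditional Jensen and the Lipschitz property give

$$\mathbb E\ell(w,\xi_i)\ge\mathbb E\ell(m_i,\xi_i)\ge\phi(m)-\mathbb E\|m_i-m\|.$$

The vector $m_i-m$ is the $L^2$ projection of $w-m$ onto the mean-zero functions of $\xi_i$. These subspaces are mutually orthogonal, so $\sum_i\mathbb E\|m_i-m\|^2\le\sigma^2$. Average over $i$ and apply Cauchy–Schwarz. ∎

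### A.2 Proof of Theorem 3

Let $k=\min\{b,T\}$. For the analysis only, draw an independent uniform set $U_t$ of $k$ positions in the minibatch $I_t$. Let $\mathcal G_t$ be generated by the past (including earlier $U$'s), by $U_t$, and by the samples of $I_t$ outside $U_t$. Put $m_t=\mathbb E[\tilde w_t\mid\mathcal G_t]$.

**Bounding the variance.** Stability and the Efron–Stein inequality give $\mathbb E\|\bar w_t-\mathbb E[\bar w_t\mid\mathcal G_t]\|^2\le8k/(\gamma b)^2$. Hence

$$\big(\mathbb E\|\tilde w_t-m_t\|^2\big)^{1/2}\le\sigma:=\frac{\sqrt{8k}}{\gamma b}+\sqrt{\frac{2\eta}\gamma}.$$

Apply Lemma 2, conditionally on $\mathcal G_t$, to the samples in $U_t$. Since $U_t$ is independent of $(I_t,\tilde w_t)$,

$$\mathbb E\phi(m_t)\le\mathbb E\phi_{I_t}(\tilde w_t)+\sigma/\sqrt k.$$

**Bounding function values.** Let $\Delta_t=\mathbb E\|\tilde w_t-w_*\|^2$ and $\omega=T/(T+1)$. By (3) and strong convexity,

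$$\mathbb E\phi_{I_t}(\tilde w_t)\le\phi_*+\eta+\frac\gamma2\big(\Delta_{t-1}-\mathbb E\|\bar w_t-w_*\|^2\big).$$

Young's inequality gives $\omega\Delta_t\le\mathbb E\|\bar w_t-w_*\|^2+2T\eta/\gamma$. Therefore

$$0\le\mathbb E\phi(m_t)-\phi_*\le\frac\gamma2(\Delta_{t-1}-\omega\Delta_t)+2T\eta+\frac\sigma{\sqrt k}.$$

Multiply by $\omega^{t-1}\in[1/3,1]$ and sum, using $\Delta_0\le1$:

$$\frac1T\sum_t\mathbb E[\phi(m_t)-\phi_*]\le\frac{3\gamma}{2T}+6T\eta+\frac{3\sigma}{\sqrt k}.$$

The differences $\tilde w_t-m_t$ are orthogonal in $L^2$. So $\hat w$ is at expected distance at most $\sigma/\sqrt T\le\sigma/\sqrt k$ from the average of the $m_t$. Finally,
$$\frac{\sigma}{\sqrt k}=\frac{\sqrt8}{\gamma b}+\sqrt{\frac{2\eta}{\gamma k}},$$
and when $k=b$ the last term is at most $\eta+1/(\gamma b)$. ∎

### A.3 Proof of Theorem 4

For the first term, take $\ell(w)=s|w-1|$ on $\mathbb R$, with $s=\min\{1,\sqrt{2\gamma\eta}\}$. Returning the center has error at most $s^2/(2\gamma)\le\eta$. The iterates then stay at $0$, whose excess risk is $s$.

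For the second, we use the example of Shalev-Shwartz et al. (2009). Let $A$ be a uniform subset of $[N]$ and $\ell(w,A)=\|(w_i)_{i\notin A}\|$ on $\mathbb R^N$. Then $\phi_*=0$, and $\phi(w)\ge\|w\|/2$ by Jensen. For a nonnegative center $c$, clipping shows that $0\le\bar w\le c$ coordinatewise.

The solver finds a previously unused index $i$ lying in every set of the minibatch, and returns $\bar w+Re_i$ with $R=\sqrt{2\eta/\gamma}$. This raises $f$ by exactly $\eta$. If no such index exists, it returns $\bar w$.

For large $N$, all $T$ calls find an index with probability at least $1/2$. In that case $T$ coordinates of $\hat w$ are at least $R/T$. The expected risk is thus at least $R/(4\sqrt T)$. ∎

## Appendix B: Analysis of localization and stagewise averaging

Both methods use the same kind of schedule. Let $\nu\ge256/\sqrt n$, $S_1=n\nu^2$ and $S_{j+1}\ge2S_j$. Let $J$ count the indices with $S_j<n$, and define $\gamma_j,b_j$ as in Algorithm 1.

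Since $S_1\ge2^{16}$, we have $\sum_jS_j^{-1/4}\le1/2$. Also $b_j\le2nS_j^{-3/4}$ for $j\le J$. It follows that

$$\gamma_1=\nu,\qquad\gamma_{J+1}\ge\frac1\nu,\qquad\sum_{j\le J}\frac1{\gamma_jb_j}\le\frac\nu2,\qquad\sum_{j\le J}\sqrt{S_j}\,b_j\le n.\tag{7}$$

### B.1 Proof of Proposition 1

Take $\nu=256/\sqrt n+\eta^{T/(T+2)}$ and $S_{j+1}=\theta S_j$, where $\theta=\max\{2,\nu^{-2/T}\}$. Then $J\le T$. Start at $0$ and make one call per stage, centered at the previous reply. By (5), (6) and (7), the risk is at most $3\nu+T\theta\eta$. The claim follows from $\theta\eta\le2\eta^{T/(T+2)}$. ∎

### B.2 Proof of Lemma 5

Let $F=\phi+\frac\gamma2\|\cdot-c\|^2$. Condition on the history before the $k$th call, and let $m_k,\sigma_k^2$ be the conditional mean and variance of its reply. By (3) and Lemma 2,

$$M_\gamma(c)+\eta\ \ge\ \mathbb Ef(\tilde w_k)\ \ge\ F(m_k)+\frac\gamma2\sigma_k^2-\frac{\sigma_k}{\sqrt b}\ \ge\ F(m_k)+\frac\gamma4\sigma_k^2-\frac1{\gamma b}.$$

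Since $F(m_k)\ge M_\gamma(c)$, this implies

$$F(m_k)+\frac\gamma2\sigma_k^2\le M_\gamma(c)+2\eta+\frac2{\gamma b}.$$

Let $\bar m$ be the average of the $m_k$. The vectors $\tilde w_k-m_k$ are martingale differences, so

$$\mathbb EM_{K\gamma}(c^+)\le\mathbb E\Big[\phi(\bar m)+\frac{K\gamma}2\|c^+-\bar m\|^2\Big]\le\frac1K\sum_k\mathbb E\Big[\phi(m_k)+\frac\gamma2\sigma_k^2\Big].$$

Now use $\phi\le F$. ∎

### B.3 Proof of Theorem 6

Every $K_j$ is at least 2, so (7) applies and gives the sample bound. Since $n/S_1=\nu^{-2}\le2^{2H}$, there are $J\le1+2H\le3H$ stages, and hence at most $KJ\le T$ calls. Lemma 5, (5) and (7) bound the risk by $2\nu+2J\eta$.

It remains to count the stages $j<J$.

- At most $2H/\log K$ of them have $K_j=K$. This is at most $10\Lambda_{\rm calls}$, because $2T/H\le12K\le K^5$.
- Each of the others has $K_j\ge S_j^{1/3}$, and so multiplies $\log S_j$ by at least $4/3$. As $S_1\ge2+n\eta^2$, their number is at most $\log_{4/3}(1+2H/\log S_1)\le5\Lambda_{\rm samples}$.

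Thus $J\le1+10\Lambda_{\rm calls}+5\Lambda_{\rm samples}$. The theorem follows since $\Lambda_{\rm samples}\ge1$. ∎

## Appendix C: Analysis of the lower bounds

### C.1 The hard problems

Fix $J\ge1$, a value $v>0$, and scales with $d_1\le1/2$ and $0<d_{j+1}\le d_j/2$. Put $s_j=v/d_j$. Fix also $0\le\lambda_j\le s_j$ and $\alpha_j\ge0$, with $\sum_j(s_j+\alpha_j)\le1$.

For $0<\delta\le\eta/(24nJ)$ and a large universal $C$, set

$$p=\delta^3,\qquad N=n+\lceil p^{-n}\ln(1/\delta)\rceil,\qquad D=\lceil C\delta^{-4}\ln(N/\delta)\rceil.$$

A sample is an independent pair $(A,\zeta)$. The set $A\subseteq[N]$ contains each index independently with probability $p$, and $\zeta$ is uniform on the unit sphere of $\mathbb R^D$.

The domain is $\mathbb R^{2JD}$, and the loss is a sum over $J$ blocks of variables. We describe one block and drop its index. Draw independent vectors $u_0,\dots,u_N\sim\mathcal N(0,I_D/D)$, separately for each block. Put

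$$x_*=du_0,\qquad C_A=\operatorname{conv}\big(\{0\}\cup\{u_i:i\in A\}\big).$$

The loss of the block at $(x,z)\in\mathbb R^D\times\mathbb R^D$ is

$$\max\big\{s\operatorname{dist}(x-x_*,C_A),\ \lambda\|z\|\big\}+\alpha\langle\zeta,z\rangle.\tag{8}$$

The total loss is convex and 1-Lipschitz. The use of exponentially many nearly orthogonal directions follows Feldman (2016).

Call the family $(u_i)$ *regular* if $|\langle u_i,u_k\rangle-\mathbf 1_{i=k}|\le\delta^2/2$ for all $i,k$. Bernstein's inequality and a union bound show that this holds with probability at least $1-\delta$. In a regular family, any $n+1$ vectors have a Gram matrix of norm at most 2.

Fix a regular family and a unit vector $y$. Call $A$ *light for $y$* if $|\langle y,u_i\rangle|\le\delta$ for all $i\in A$. If $h$ indices in $[N]$ violate this inequality, their signed sum gives $h^2\delta^2\le h+h^2\delta^2/2$, so $h\le2/\delta^2$. Hence $A$ is light for $y$ with probability at least $1-2\delta$. When it is,

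$$\operatorname{dist}(x-x_*,C_A)\ge\langle y,x-x_*\rangle-\delta\quad\text{for all }x.\tag{9}$$

The population loss of the block is nonnegative and vanishes at $(x_*,0)$. By (9), it is at least

$$\tfrac12s\|x-x_*\|-\delta.\tag{10}$$

If all families are regular, then $\|w_*\|^2\le2\sum_jd_j^2\le1$, and the problem is admissible.

### C.2 The error of a reply

A subproblem separates over the blocks. In one block, let $f$ be its objective and $(c,c')$ its center. Let $g$ be $\alpha$ times the minibatch average of $\zeta$. For $a\in\mathbb R^D$, define

$$f^a(x,z)=\max\{s\|x-a\|,\lambda\|z\|\}+\langle g,z\rangle+\frac\gamma2\|x-c\|^2+\frac\gamma2\|z-c'\|^2.$$

Our solver will reply with the minimizer $w^a$ of some $f^a$. Given the call and the minibatch, this reply depends on the family $(u_i)$ only through $a$.

Choose unit vectors $y$ and $y_0$ with $c-x_*\in\mathbb R_+y$ and $c\in\mathbb R_+y_0$, using a fixed vector when the choice is free.

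**Lemma 9.** Suppose that the family is regular and that every set in the minibatch is light for $y$. Then $f(w^a)-\min f$ is at most $2\delta$ plus the following:

1. $\gamma R^2$, if $a=x_*+Ru_i$ with $0<R\le1$ and $i$ lies in every set of the minibatch;
2. $3\min\{v,s^2/\gamma\}$, if $a=0$;
3. $2s|\langle y_0,x_*\rangle|+\gamma v^2/\lambda^2$, if $a=0$ and $\|\gamma c'-g\|\ge2\lambda>0$.

*Proof.* Let $V(a)=\min f^a$. Minimizing over $z$ first shows that $V(a)$ is the Moreau envelope, evaluated at $c-a$, of a radial, convex, $s$-Lipschitz function. So $V$ is convex and $\gamma$-smooth, and $\nabla V(a)$ is a multiple of $c-a$ with norm at most $s$. The $x$-part of $w^a$ lies on the segment from $a$ to $c$.

We first show that

$$\min f\ge V(x_*)-\delta.\tag{11}$$

By (9), $f+\delta$ dominates the function obtained from $f^{x_*}$ by replacing $\|x-x_*\|$ with $\langle y,x-x_*\rangle$. Projecting $x$ onto the ray $x_*+\mathbb R_+y$ does not increase this function, because the ray contains $c$ and $\lambda\|z\|\ge0$. On the ray it equals $f^{x_*}$. This proves (11).

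*Case 1.* The vector $Ru_i$ lies in every $C_A$ of the minibatch, so $f\le f^a$. By smoothness,

$$f(w^a)\le V(a)\le V(x_*)+sR|\langle y,u_i\rangle|+\frac\gamma2R^2\|u_i\|^2\le V(x_*)+\delta+\gamma R^2.$$

In the other two cases we use $f\le f^{x_*}$ and bound $f^{x_*}(w^0)-V(x_*)$.

*Case 2.* The function $h=f^{x_*}-f^0$ is $2s$-Lipschitz, and $|h|\le s\|x_*\|\le\sqrt2v$. Strong convexity of $f^0$ gives

$$f^{x_*}(w^0)-V(x_*)\le h(w^0)-h(w^{x_*})-\frac\gamma2\|w^0-w^{x_*}\|^2\le\min\Big\{2\sqrt2v,\ \frac{2s^2}\gamma\Big\}.$$

*Case 3.* Write $w^0=(\tau y_0,z)$ with $\tau\ge0$, and let $\beta=|\langle y_0,x_*\rangle|$. Optimality in $z$ gives $\gamma\|z\|\ge\|\gamma c'-g\|-\lambda\ge\lambda$. Thus

$$G:=\max\{s\tau,\lambda\|z\|\}\ge\lambda^2/\gamma.$$

Splitting $x_*$ into its components along and orthogonal to $y_0$, we get

$$s\|\tau y_0-x_*\|\le s\beta+\sqrt{G^2+2v^2}\le G+s\beta+v^2/G.$$

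Hence $f^{x_*}(w^0)\le V(0)+s\beta+\gamma v^2/\lambda^2$. Convexity gives $V(x_*)\ge V(0)-s\beta$, which completes the proof. ∎

### C.3 What the method learns

A *rule* chooses, from $(\gamma,b)$, one of two actions for each block: a *blind* reply with $a=0$, or a *hint* $a=x_*+Ru_i$ of a specified radius $R\in(0,1]$. The *precision* $\Pi_j$ of block $j$ is the sum of $d_j^2/R^2$ over its hints so far.

Each action carries a *charge*:

- A hint is charged $\gamma R^2$.
- A blind reply is charged $3\min\{v,s_j^2/\gamma\}$.
- If $0<4\lambda_j\sqrt b\le\alpha_j$, a blind reply may instead be charged $3v\sqrt{\Pi_j}+\gamma v^2/\lambda_j^2$.

**Lemma 10.** Suppose a rule has two properties for every sequence of calls within the budgets. The charges in each call sum to at most $5\eta/6$, and the final precisions satisfy $\sum_j(1+\Pi_j)^{-1/2}\ge Q$. Then every method has expected excess risk at least

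$$vQ/8-O(nJ^2\delta)$$

on some admissible problem of the form (8), with a deterministic solver.

*Proof.* Consider the *ideal run*, in which the replies always follow the rule. In each call, let $i$ be the smallest unused index of $[N]$ that lies in every set of the minibatch. If none exists, take the smallest unused index.

**The posterior.** Draw the $n$ samples in advance. Condition on them, on the method's randomness and on all hints so far. This determines the replies so far and the next call. Each hint observes $x_*$ with fresh Gaussian noise whose variance is determined by the past. Bayes' rule therefore gives, in each block,

$$x_*\sim\mathcal N\Big(\mu,\ \frac{d^2}{(1+\Pi)D}I_D\Big),\qquad\mu=\frac1{1+\Pi}\sum_{\text{hints }t}\frac{d^2}{R_t^2}\,a_t.\tag{12}$$

For a regular family, the Gram matrix bound gives

$$\|\mu\|^2\le2d^2\frac{\Pi^2+\Pi}{(1+\Pi)^2}\le2d^2\Pi.\tag{13}$$

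The output $\hat x$ of the block is determined by the final conditioning. A ball of given radius has the largest Gaussian mass when centered at the mean. So $\|\hat x-x_*\|\ge d/(2\sqrt{1+\Pi})$ with conditional probability at least $1/2$. It follows that

$$Z:=\frac12\sum_j\min\{s_j\|\hat x_j-x_{*,j}\|,\ v\}\quad\text{satisfies}\quad\mathbb EZ\ge\frac{vQ}8,\qquad0\le Z\le J.$$

**The ideal replies are accurate.** Let $\mathcal E$ be the event that the following hold in every call and block.

1. The family is regular.
2. An unused index lies in every set of the minibatch. Each call fails this with probability at most $(1-p^n)^{N-n}\le\delta$.
3. Every set of the minibatch is light for $y$. The families and the past determine $y$, so for regular families each fresh set fails with probability at most $2\delta$.
4. We have $|\langle y_0,x_*-\mu\rangle|\le\delta$, where $\mu$ is taken before the call. By (12), this fails with probability at most $1/(D\delta^2)\le\delta$.
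5. We have $\|\gamma c'-g\|\ge\alpha/(2\sqrt b)$.

For item 5, let $\bar\zeta$ be the minibatch average of $\zeta$. The variable $b\|\bar\zeta\|^2$ has mean 1 and variance at most $2/D$. For a fixed unit vector $e$, the variable $b\langle\bar\zeta,e\rangle^2$ has mean $1/D$. So the component of $\bar\zeta$ orthogonal to $c'$ has norm at least $1/(2\sqrt b)$, except with probability $O(1/D)$.

There are at most $n$ calls and $n$ samples, so $\Pr(\mathcal E^c)=O(nJ\delta)$. On $\mathcal E$, Lemma 9 and (13) bound the error in each block by its charge plus $4\delta$. Every ideal reply then has error at most $5\eta/6+4J\delta\le\eta$.

**The solver.** Return the ideal reply when its error is at most $\eta$, and the exact minimizer otherwise. This solver always satisfies (3), and on $\mathcal E$ its run is the ideal run. By (10), its excess risk satisfies

$$\mathbb E[(\phi(\hat w)-\phi_*)\mathbf 1_{\mathcal E}]\ge\mathbb EZ-J\Pr(\mathcal E^c)-J\delta\ge vQ/8-O(nJ^2\delta).$$

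Since $\mathcal E$ implies regularity, some regular choice of families attains this bound. ∎

### C.4 Proof of Theorem 7

First, $\mathcal R\ge\eta/2$. To see this, take $\ell(w)=\pm\eta w/2$ on $[-1,1]$. The projection of the center is a valid reply for either sign, so the method learns nothing about the sign. This covers the cases below in which $J<1$.

Set $v_0=\eta/12$, so that Lemma 10 allows charges of $10v_0$ per call. Give a call the scale

$$r=\min\{1,\sqrt{v_0/\gamma}\}.$$

Then $\gamma\le v_0/r^2$, with equality when $r<1$. In each construction below, $\sum_js_j\le1/6$ and $\sum_j\alpha_j\le1/3$.

**(a) The sample budget.** Let $v=v_0$, $d_0=(2+n\eta^2)^{-2}$, and

$$R_j=d_{j-1},\qquad d_j=R_j^6,\qquad\alpha_j=R_j,\qquad\lambda_j=v/R_j^2.$$

Take
$$J=\Big\lfloor\log_6\frac H{2\log(2+n\eta^2)}\Big\rfloor,$$
so that $d_J\ge\eta$. Block $j$ receives a hint of radius $R_j$ if $R_j\le r$ and $b>R_j^6/(16v^2)$. Otherwise its reply is blind.

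The sample budget limits the number of hints in block $j$ to $16nv^2R_j^{-6}\le R_j^{-8}$. Therefore

$$\Pi_j\le R_j^{-8}\,d_j^2/R_j^2=R_j^2,$$

and we may take $Q=J/\sqrt2$. The charges in a call fall into three groups.

- Blocks with $R_j>r$ are charged $3v\min\{1,r^2/d_j^2\}$. At most one of them has $d_j\le r$, so their total is at most $3v(1+4/3)=7v$.
- Hints are charged at most $v\sum_{R_j\le r}R_j^2/r^2\le4v/3$ in total.
- The remaining blocks have $R_j\le r$ and $4\lambda_j\sqrt b\le\alpha_j$. Each is charged at most $3vR_j+\gamma R_j^4\le4vR_j$, for a total of at most $4v/3$.

The sum is below $10v_0$, and $vQ\gtrsim\eta J\gtrsim\eta\Lambda_{\rm samples}$.

**(b) The call budget.** Let $v=v_0$, $\lambda_j=\alpha_j=0$, and

$$\theta=(2T/H)^2\ge4,\qquad d_j=\theta^{-j},\qquad J=\lfloor H/\log\theta\rfloor.$$

Block $j$ is blind if $d_j>r/\theta$, which forces $r<1$. Otherwise it receives a hint of radius $\sqrt{d_jr}$.

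As in (a), the blind charges total at most $7v$. A hint has charge at most $vd_j/r$ and adds $d_j/r$ to the precision. These ratios sum to at most $2/\theta$ in each call. So the total charge is below $8v_0$, and

$$\frac1J\sum_j\Pi_j\le\frac{2T}{\theta J}\le\frac{2\log\theta}{\sqrt\theta}\le3,$$

where we used $J\ge H/(2\log\theta)$. By Jensen's inequality we may take $Q=J/2$. Hence $vQ\gtrsim\eta\Lambda_{\rm calls}$.

**(c) Few calls.** If $2T+1>H$, the claim follows from (b) with $\lceil H\rceil$ calls. Otherwise let $\lambda_j=\alpha_j=0$, and

$$\theta=2^{H/(2T+1)}\ge2,\qquad v=\theta v_0,\qquad d_j=\theta^{-j},\qquad J=2T.$$

Block $j$ is blind if $d_j\ge\theta r$. Otherwise it receives a hint of radius $\min\{r,\sqrt{d_jr}\}$. The blind charges total at most $3v_0\sum_{d_j\ge\theta r}(\theta r/d_j)^2\le4v_0$. The hint charges total at most $3v_0$.

In each call, at most one block has $r<d_j<\theta r$. So some $T$ blocks are never in that position. Each call adds at most $\sum_{d_j\le r}d_j/r\le2$ to their total precision. By Jensen's inequality we may take $Q=T/\sqrt3$, and

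$$vQ\gtrsim T\theta\eta=T\eta^{2T/(2T+1)}.$$

In all three parts, $vQ\gtrsim\eta$ and $J\le H$. Taking $\delta$ to be a sufficiently small constant multiple of $\eta/(nJ^2)$ makes the bound of Lemma 10 at least $vQ/16$. For this $\delta$, the dimension $2JD$ is polynomial in $n/\eta$. ∎
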